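\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\sfG}{\mathsf{G}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfV}{\mathsf{V}}
\newcommand{\sfX}{\mathsf{X}}
\newcommand{\sfY}{\mathsf{Y}}
\newcommand{\sfu}{\mathsf{u}}
\newcommand{\sfv}{\mathsf{v}}
\newcommand{\sfx}{\mathsf{x}}
\newcommand{\sfy}{\mathsf{y}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{Uniform Distribution on a Sphere: A Short Proof of the Squared Error Rate-Distortion Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
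\maketitle

\begin{abstract}
Dytso and Cardone expressed the squared error rate-distortion function of the uniform distribution on a sphere in $\bbR^n$ through modified Bessel functions. This paper gives a short, self-contained proof of their formula for every dimension $n\ge 1$, radius $R>0$, and distortion $0\le D\le R^2$, with the formula read as a limit at the two endpoints.
First, the three-term Bessel recurrence locates the maximum of a Gaussian kernel averaged over the sphere.
Second, the inequality $\log x\le x-1$ turns this maximum into a lower bound on the rate, which a von Mises--Fisher test channel attains.
The proof needs no optimality conditions, no duality theorem, and no analysis of posterior distributions.
\end{abstract}

\section{Introduction}

For an integer $n\ge 1$ and a radius $R>0$, let $\sfX_R$ be drawn uniformly from
\begin{equation}
\bbS^{n-1}(R)=\{\sfx\in\bbR^n:\|\sfx\|=R\}.
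\end{equation}
In statistics, this distribution is the basic model for directional data~\cite{MardiaJupp}, and for small $R$ it is least favorable for estimating a normal mean of norm at most $R$~\cite{Berry}. In information theory, again for small $R$, it is the best input to the vector Gaussian channel with peak amplitude $R$~\cite{DAPS}.

Our subject is the lossy compression of $\sfX_R$. Riegler, Koliander, and B\"olcskei~\cite{RKB} bounded its rate-distortion function from below. Dytso and Cardone~\cite[Thm.~1]{DC} then found the exact function under squared error. Their proof uses the Karush--Kuhn--Tucker (KKT) conditions to restrict the reconstruction to a sphere of unknown radius. Lagrange duality next gives a max-min problem over that radius and a multiplier. This problem is solved one variable at a time, with the help of published bounds on ratios of Bessel functions.

A second argument, for $n\ge2$, appears in the work of Zou, Hussein, and Chen on coding with a perception constraint~\cite{ZHC}. As outlined in~\cite[Sec.~I]{ZHC}, it passes to the conditional mean of the source and bounds the relative entropy of each posterior by the variational characterization of the von Mises--Fisher family. It then shows that this bound is convex in the squared norm of the mean, and averages over the posteriors. Our comparisons with~\cite{ZHC} refer to this outline.

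\subsection{Problem Statement}
The quantity to be computed is
\begin{equation}
\label{eq:RDF}
\sfR_n(D;R)=\inf_{P_{\hat\sfX|\sfX_R}:\ \bbE[\|\sfX_R-\hat\sfX\|^2]\le D} I(\sfX_R;\hat\sfX),
\end{equation}
where $\hat\sfX$ may take any value in $\bbR^n$. For $D\ge R^2$ the choice $\hat\sfX=0$ gives rate zero, so only $0\le D\le R^2$ is of interest. Our objective is to prove the formula of~\cite{DC} on this whole range with as few tools as possible.

\subsection{Outline and Contributions}
Section~\ref{sec:prelim} derives the two monotonicity properties that we need. Section~\ref{sec:main} states the formula and deduces its integral form and endpoint values. Section~\ref{sec:proof} proves the formula. The Appendix checks three textbook identities from the Bessel power series, so that no step depends on a cited result.

The proof fixes the correct multiplier at the outset. The converse then reduces to the sign of one derivative, and this sign is read off the Bessel recurrence. The KKT conditions, the max-min problem, and the ratio bounds of~\cite{DC} are not needed. Nor are the conditional mean, the variational characterization, and the averaging over posteriors of~\cite{ZHC}. The only inequalities behind the converse are $\log x\le x-1$ and the positivity of a variance. The case $n=1$ needs no separate converse.

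What we contribute is this short route, and not its ingredients. The formula and the optimal reconstruction are due to~\cite{DC}, and the function that we maximize in Lemma~\ref{lem:peak} appears in the KKT conditions of~\cite[App.~C]{DC}. Bounding the rate through such a maximum is the method of the Shannon lower bound~\cite{Shannon,Csiszar,RKB}. The monotonicity of $t\,\sfI_\alpha(t)/\sfI_{\alpha+1}(t)$ for $\alpha\ge0$ is in~\cite{SimpsonSpector}, and the recurrence is a standard tool for such ratios~\cite{Amos}.

\subsection{Notation}
Information is measured in nats. Throughout, $\nu=n/2$, the vector $\sfU$ is uniform on $\bbS^{n-1}(1)$, its law is $\mu$, and its first coordinate is $U_1$. The unit sphere has area $S_{n-1}=2\pi^{\nu}/\Gamma(\nu)$. For $t>0$ and $\alpha>-1$, the modified Bessel function of the first kind is
\begin{equation}
\label{eq:series}
\sfI_\alpha(t)=\sum_{k\ge0}\frac{(t/2)^{2k+\alpha}}{k!\,\Gamma(k+\alpha+1)}.
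\end{equation}

\section{Preliminaries}
\label{sec:prelim}
Define
\begin{equation}
M(t)=\bbE\left[\rme^{tU_1}\right],\qquad f_\nu(t)=\frac{\sfI_\nu(t)}{\sfI_{\nu-1}(t)}.
\end{equation}
By rotational invariance, $\bbE[\rme^{\langle \sfy,\sfU\rangle}]=M(\|\sfy\|)$ for all $\sfy\in\bbR^n$. For $t>0$ we have the classical identities (see~\cite[Sec.~9.6]{AS} or the Appendix)
\begin{align}
M(t)&=\Gamma(\nu)\,(2/t)^{\nu-1}\,\sfI_{\nu-1}(t), \label{eq:M}\\
M'(t)&=f_\nu(t)\,M(t), \label{eq:Mprime}\\
t\,\sfI_{\nu-1}(t)&=n\,\sfI_\nu(t)+t\,\sfI_{\nu+1}(t). \label{eq:rec}
\end{align}

\begin{lemma}
\label{lem:mono}
For every integer $n\ge1$, with $\nu=n/2$:
\begin{itemize}
\item $f_\nu$ is a strictly increasing bijection from $(0,\infty)$ onto $(0,1)$;
\item $t\mapsto t/f_\nu(t)$ is strictly increasing on $(0,\infty)$.
\end{itemize}
\end{lemma}
\begin{proof}
By~\eqref{eq:Mprime}, $f_\nu'=M''/M-(M'/M)^2$. This is the variance of $U_1$ after its law is reweighted by $\rme^{tU_1}/M(t)$, and it is positive because $U_1$ is not constant. Moreover, $f_\nu(0^+)=\bbE[U_1]=0$ and, by L'H\^opital's rule,
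\begin{equation}
\lim_{t\to\infty}f_\nu(t)=\lim_{t\to\infty}\frac{\log M(t)}{t}=\operatorname{ess\,sup}U_1=1.
\end{equation}
This proves the first property. For the second, divide~\eqref{eq:rec} by $\sfI_\nu(t)$ to get
\begin{equation}
\label{eq:key}
\frac{t}{f_\nu(t)}=n+t\,f_{\nu+1}(t).
\end{equation}
By the first property in dimension $n+2$, the function $f_{\nu+1}$ is positive and increasing, so the right side is strictly increasing.
\end{proof}

For $\rho\in(0,1)$, put $\kappa=f_\nu^{-1}(\rho)$. The function in which~\cite{DC} states its result is
\begin{equation}
\label{eq:h}
h_\nu(\rho)=-\kappa\rho+\log\left((2\pi)^\nu\,\frac{\sfI_{\nu-1}(\kappa)}{\kappa^{\nu-1}}\right).
\end{equation}
By~\eqref{eq:M}, the argument of this logarithm is $S_{n-1}M(\kappa)$. Hence,
\begin{equation}
\label{eq:J}
J(\rho)\triangleq\log S_{n-1}-h_\nu(\rho)=\kappa\rho-\log M(\kappa).
\end{equation}

\noindent{\bf Example.} When $n=1$, we have $M(t)=\cosh t$ and $f_{1/2}(t)=\tanh t$. Then~\eqref{eq:key} reads $t\coth t=1+t(\coth t-1/t)$, where $\coth t-1/t$ is the mean of a tilted coordinate of the unit sphere in $\bbR^3$.

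\section{Main Results}
\label{sec:main}

\subsection{The Rate-Distortion Formula}
The following is the main theorem of~\cite{DC}. We prove it in Section~\ref{sec:proof}.
\begin{theorem}
\label{thm:main}
For every integer $n\ge1$, every $R>0$, and every $0<D<R^2$,
\begin{equation}
\label{eq:main}
\sfR_n(D;R)=\log S_{n-1}-h_{\frac n2}\left(\sqrt{1-\frac{D}{R^2}}\right),
\end{equation}
and the infimum in~\eqref{eq:RDF} is attained.
\end{theorem}

\subsection{Integral Form and Endpoints}
The next statement recovers~\cite[Thm.~2]{DC} and covers the two values of $D$ at which~\eqref{eq:h} is not defined.
\begin{corollary}
\label{cor:int}
For every integer $n\ge1$, every $R>0$, and every $0\le D\le R^2$,
\begin{equation}
\label{eq:int}
\sfR_n(D;R)=\int_0^{\sqrt{1-D/R^2}}f_{\frac n2}^{-1}(u)\,\rmd u .
\end{equation}
In particular, \eqref{eq:main} remains true at $D=0$ and $D=R^2$ when $h_{n/2}$ is replaced by its one-sided limits. The value at $D=0$ is $\log2$ for $n=1$ and $\infty$ for $n\ge2$.
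\end{corollary}
\begin{proof}
Integration by parts and the substitution $u=f_\nu(t)$ give
\begin{equation}
J(\rho)=\int_0^\kappa t f_\nu'(t)\,\rmd t=\int_0^\rho f_\nu^{-1}(u)\,\rmd u,
\end{equation}
which proves~\eqref{eq:int} for $0<D<R^2$. At $D=R^2$ both sides vanish.

It remains to treat $D=0$. The function $t\mapsto t\rho-\log M(t)$ has derivative $\rho-f_\nu(t)$, so it is at most $J(\rho)$ for all $t>0$. Since $\sfR_n$ is nonincreasing in $D$, letting $\rho\to1$ gives
\begin{equation}
\sfR_n(0;R)\ge J(1^-)\ge-\log\bbE\left[\rme^{-t(1-U_1)}\right].
\end{equation}
As $t\to\infty$, the last term tends to $-\log\bbP[U_1=1]$. For $n\ge2$ this is $\infty$. For $n=1$ it is $\log2$, which is the rate of $\hat\sfX=\sfX_R$. In both cases $\sfR_n(0;R)=J(1^-)$.
\end{proof}

\begin{rem}
The second property in Lemma~\ref{lem:mono} is essentially forced by the theorem. With $\rho=\sqrt{1-D/R^2}$, the slope of~\eqref{eq:int} in $D$ is $-\kappa/(2R^2f_\nu(\kappa))$. Rate-distortion functions are convex, so Theorem~\ref{thm:main} implies that $t/f_\nu(t)$ is nondecreasing. The same monotonicity is equivalent to the convexity of $J$ in $\rho^2$, which~\cite{ZHC} identifies as its key step. Here it costs only the line~\eqref{eq:key}.
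\end{rem}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}
Dividing the source and the reconstruction by $R$ shows that $\sfR_n(D;R)=\sfR_n(D/R^2;1)$. We therefore take $R=1$, so that the source is $\sfU$, and we fix
\begin{equation}
\rho=\sqrt{1-D},\qquad \kappa=f_\nu^{-1}(\rho),\qquad \lambda=\frac{\kappa}{2\rho}.
\end{equation}
By~\eqref{eq:J}, we must show that the least rate is $J(\rho)$.

For $\sfy\in\bbR^n$ with $\|\sfy\|=r$, expanding the square gives
\begin{equation}
\label{eq:q}
q(r)\triangleq\bbE\left[\rme^{-\lambda\|\sfU-\sfy\|^2}\right]=\rme^{-\lambda(1+r^2)}M(2\lambda r).
\end{equation}
Since $D=1-\rho^2$ and $2\lambda\rho=\kappa$,
\begin{equation}
\label{eq:value}
-\lambda D-\log q(\rho)=2\lambda\rho^2-\log M(\kappa)=J(\rho).
\end{equation}

\begin{lemma}
\label{lem:peak}
On $[0,\infty)$, the function $q$ attains its maximum at $r=\rho$ and nowhere else.
\end{lemma}
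\begin{proof}
Let $r>0$ and $t=2\lambda r$. From~\eqref{eq:Mprime} and $2\lambda=\kappa/f_\nu(\kappa)$,
\begin{align}
\frac{\rmd}{\rmd r}\log q(r)&=2\lambda f_\nu(t)-t\notag\\
&=f_\nu(t)\left(\frac{\kappa}{f_\nu(\kappa)}-\frac{t}{f_\nu(t)}\right).
\end{align}
By Lemma~\ref{lem:mono}, this has the sign of $\kappa-t=2\lambda(\rho-r)$.
\end{proof}

\subsection{Converse}
Let $\sfY$ be any reconstruction with $\bbE[\|\sfU-\sfY\|^2]\le D$. We may assume that $I(\sfU;\sfY)<\infty$. Then $P_{\sfU,\sfY}$ has a density $\phi$ with respect to $\mu\times P_\sfY$, and $I(\sfU;\sfY)=\bbE[\log\phi(\sfU,\sfY)]$. Consequently,
\begin{align}
J(\rho)-I(\sfU;\sfY)
&\stackrel{\rm(a)}{\le}\bbE\left[\log\frac{\rme^{-\lambda\|\sfU-\sfY\|^2}}{q(\rho)\,\phi(\sfU,\sfY)}\right]\notag\\
&\stackrel{\rm(b)}{\le}\bbE\left[\frac{\rme^{-\lambda\|\sfU-\sfY\|^2}}{q(\rho)\,\phi(\sfU,\sfY)}\right]-1\notag\\
&\stackrel{\rm(c)}{\le}\frac{\bbE[q(\|\sfY\|)]}{q(\rho)}-1
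\stackrel{\rm(d)}{\le}0. \label{eq:chain}
\end{align}
Step (a) uses~\eqref{eq:value} and the distortion constraint, and (b) is $\log x\le x-1$. In (c) the density cancels, leaving an integral against $\mu\times P_\sfY$ over $\{\phi>0\}$. We extend it to the whole space and apply~\eqref{eq:q}. Step (d) is Lemma~\ref{lem:peak}.

\subsection{Achievability}
Let $(\sfU,\sfV)$ have the von Mises--Fisher density $\rme^{\kappa\langle\sfu,\sfv\rangle}/M(\kappa)$ with respect to $\mu\times\mu$. Integrating out either variable gives $1$, so both marginals equal $\mu$. Also, $\bbE[\langle\sfU,\sfV\rangle]=M'(\kappa)/M(\kappa)=\rho$. The reconstruction $\sfY=\rho\sfV$ therefore satisfies
\begin{align}
\bbE\left[\|\sfU-\sfY\|^2\right]&=1-2\rho^2+\rho^2=D,\\
I(\sfU;\sfY)=I(\sfU;\sfV)&=\kappa\rho-\log M(\kappa)=J(\rho).
\end{align}
This matches~\eqref{eq:chain}, and Theorem~\ref{thm:main} is proved.\hfill$\square$

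\begin{rem}
An optimal reconstruction must give equality in step (d). By Lemma~\ref{lem:peak}, for $0<D<R^2$ every optimal $\hat\sfX$ thus has norm $\sqrt{R^2-D}$ almost surely. In~\cite[App.~C]{DC}, an optimal sphere is found for each fixed multiplier. To obtain one for each fixed $D$, one must also exclude time sharing between two radii that are optimal for the same multiplier. That point is not discussed there, and the uniqueness in Lemma~\ref{lem:peak} settles it.
\end{rem}

\begin{rem}
For $n=1$, the inequality $q(r)\le q(\rho)$ is the quadratic upper bound on $\log\cosh$ used by Jaakkola and Jordan~\cite{JJ}.
\end{rem}

\appendix[Proof of \eqref{eq:M}--\eqref{eq:rec}]
A standard Gaussian vector $\sfG\in\bbR^n$ is distributed as $\|\sfG\|\,\sfU$ with independent factors. Hence, the odd moments of $U_1$ vanish, and
\begin{equation}
\bbE\left[U_1^{2k}\right]=\frac{\bbE[G_1^{2k}]}{\bbE[\|\sfG\|^{2k}]}
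=\frac{(2k)!}{2^k k!}\cdot\frac{\Gamma(\nu)}{2^k\,\Gamma(k+\nu)}.
\end{equation}
Summing the exponential series and then differentiating term by term gives
\begin{align}
M(t)&=\Gamma(\nu)\sum_{k\ge0}\frac{(t/2)^{2k}}{k!\,\Gamma(k+\nu)},\\
M'(t)&=\Gamma(\nu)\sum_{k\ge0}\frac{(t/2)^{2k+1}}{k!\,\Gamma(k+\nu+1)}.
\end{align}
By~\eqref{eq:series}, these equal $\Gamma(\nu)(2/t)^{\nu-1}$ times $\sfI_{\nu-1}(t)$ and $\sfI_\nu(t)$, respectively. This proves~\eqref{eq:M} and~\eqref{eq:Mprime}.

Finally, the coefficients of $(t/2)^{2k+\nu}/(k!\,\Gamma(k+\nu+1))$ in $t\,\sfI_{\nu-1}(t)$, $n\,\sfI_\nu(t)$, and $t\,\sfI_{\nu+1}(t)$ are $2k+n$, $n$, and $2k$, respectively. This proves~\eqref{eq:rec}.

\end{document}
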